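# A local randomized algorithm for the inverse maximum flow problem under the l∞ norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible flow in a network with m arcs is to be made maximum by a change of capacities whose largest component is as small as possible. Let k be the size of the part of the network that the source reaches along residual arcs whose removal costs at least the optimal value. We give a randomized comparison-based algorithm that always returns an optimal solution, as a list of changed arcs. With random access to the network, its expected running time is O(k·log log(4 + min{k, m/k})). This is O(m) for every network and o(m) whenever k = o(m). The same bound is obtained when lower bounds may also be changed, for the inverse minimum flow problem and for maximum capacity paths.

**Keywords.** Inverse combinatorial optimization, maximum flow, bottleneck path, randomized algorithm, sublinear time.

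**Mathematics Subject Classification.** 90C27, 90C35, 68W20.

## 1. Introduction

In inverse optimization a feasible solution is prescribed, and the data must be corrected as little as possible to make it optimal; see the survey [12]. For maximum flows, Yang, Zhang and Ma [16] treated the l₁ norm, and Liu and Zhang [13] treated weighted Hamming distances. Deaconu [3] solved the l∞ version, denoted IMF∞, in O(m·log n) time for networks with n nodes and m arcs.

By the bottleneck duality of Edmonds and Fulkerson [6], IMF∞ is equivalent to finding a maximum capacity path in a directed graph. The best published bounds come from that problem. When capacities can only be compared, Gabow and Tarjan [9] need O(m·log* n) time. Chechik, Kaplan, Thorup, Zamir and Zwick [2] need O(m·β(m,n)) expected time, where β(m,n) = min{j ≥ 1 : log^(j) n ≤ m/n}. They also obtain O(m) time for capacities that fit in a machine word. Gorbachev [10] lists linear time in the comparison model as an open question.

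All these algorithms read the whole network, although the answer is determined by the part that the source reaches at the optimal threshold. Let k be the size of that part, counting its nodes and their incident arcs. Dijkstra's search reads only this part, but takes O(k·log k) time. The methods of [4, 5], which avoid sorting for single-source problems, pay a power of log n per arc on sparse graphs. For trees of bounded degree, heap selection [7] removes the logarithm, but it relies on each node having a unique path from the source.

In this paper IMF∞ is solved in expected time

$$O(k\cdot\lambda(k)),\qquad \lambda(k)=\log\log\bigl(4+\min\{k,\ m/k\}\bigr).$$

Logarithms are binary. The algorithm does not know k, and the expectation is taken only over its own random choices.

The factor log k of Dijkstra's search thus falls to at most log log k, and to a constant when k is proportional to m. For example, take bounded degrees and k = m/log m. Dijkstra's bound is then O(m), the bounds of [2, 9] are O(m·log* m), and ours is O(m·log log log m/log m). When the explored part is dense, Dijkstra's search with Fibonacci heaps [8] can still be faster. Running the two algorithms alternately gives the better of their bounds.

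Several ingredients come from earlier work. Testing groups of arcs by incremental search goes back to [9], and sampled thresholds appear in [2]. Recursive calls that stop after a prescribed amount of progress are used in [5]. Threshold searches with a work budget occur in [11], and mixing budgets of many scales is familiar from restart strategies [14]. We also use the heaps of Sandlund and Zhang [15]. Our contribution is a choice of random budgets for which all abandoned searches together have linear expected cost, while the heaps stay small relative to the groups extracted from them.

Section 2 states the problem, Section 3 gives the algorithm and its analysis, and Section 4 contains an example. Section 5 treats lower bounds and related problems.

## 2. The IMF∞ problem

Let G = (N, A, c, s, t) be a network and let f be a feasible flow. The capacity of an arc a may be lowered by at most δ(a) ≥ 0. The problem is

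$$\begin{cases}\min\ \|c-\bar c\|_\infty\\ f\text{ is a maximum flow in }(N,A,\bar c,s,t)\\ \bar c(a)\ge c(a)-\delta(a),\quad a\in A.\end{cases}\tag{1}$$

Limits on increases are omitted, because the solution below increases no capacity.

Each arc a = (u,w) gives two *darts*: a⁺ from u to w and a⁻ from w to u. Their *prices* are

$$p(a^+)=\begin{cases}c(a)-f(a),& c(a)-f(a)\le\delta(a)\\ \infty,&\text{otherwise,}\end{cases}\qquad p(a^-)=\begin{cases}0,& f(a)=0\\ \infty,&\text{otherwise.}\end{cases}\tag{2}$$

The darts of positive price form the residual network. Hence f is maximum exactly when they contain no s–t path [1].

Order the darts by decreasing price, breaking ties by index, and write e ≺ e′ when e comes earlier. The order is never computed in full. We add two elements to it:

- a marker o, directly after the darts of infinite price;
- an artificial dart ω from s to t, of price 0, after o and all darts of positive price, and before the other darts.

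Let R(e) be the set of nodes reachable from s along darts ≼ e.

**Theorem 2.1** (form of an optimal solution). *Problem (1) is feasible if and only if t ∉ R(o). In that case, let e\* be the first dart with t ∈ R(e\*), and let W\* be the set of nodes reachable from s along darts ≺ e\*. The optimal value is d = p(e\*). An optimal solution is obtained by lowering c(a) to f(a) on the arcs leaving W\*.*

*Proof.* Take an s–t path of darts of positive price. A feasible vector for (1) must saturate some forward dart of this path. The price of that dart is finite and equals the change made on its arc. Thus (1) is infeasible if t ∈ R(o). Otherwise its value is at least p(e\*), which is trivial when e\* = ω.

Conversely, every dart leaving W\* is ≽ e\*, so its price is at most d < ∞. Therefore the arcs entering W\* carry no flow, and the arcs leaving W\* satisfy c(a) − f(a) ≤ min{d, δ(a)}. The stated change is allowed, and afterwards no residual dart leaves W\*. Since t ∉ W\*, the flow is then maximum. □

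The *volume* of a node set U is vol(U) = Σ_{u∈U}(1 + deg u), where deg counts entering and leaving arcs. We define

> k = the volume of the set of nodes reachable from s along darts whose price is positive and at least d.

For an infeasible problem we take d = ∞. Always k ≤ 3m + 1. For a feasible problem we also put κ = vol(W\*), so that κ ≤ k.

The network is stored as an array of arcs together with incidence lists and degrees. Each node has a mark, initially clear. The following operations take constant time: evaluating (2), comparing two prices, arithmetic on integers of O(log m) bits, and drawing a random index. The feasibility of f is assumed and is not checked.

## 3. Algorithm for IMF∞

The algorithm maintains a threshold θ ≺ e\*, the set W = R(θ) and its volume V. A dart e is *pending* if its tail lies in W and θ ≺ e ≼ ω. There are at most V pending darts.

**Trials.** Let θ ≺ e ≼ ω, and let B be the set of pending darts ≼ e. The *load* of e is

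$$\mu=\begin{cases}\operatorname{vol}(R(e))-V,& t\notin R(e)\\ \infty,& t\in R(e).\end{cases}$$

Given B, the operation TRY(e,b) searches outside W from the heads of B, along darts ≼ e. It adds the volume of each new node to a counter before scanning that node.

- If t is met or the counter exceeds the *budget* b, the trial *fails* and its marks are removed.
- Otherwise the trial *succeeds*. The new nodes join W, θ becomes e, and the new pending darts enter the current heap. The darts of B are then said to be *opened*.

A trial succeeds exactly when μ is finite and μ ≤ b. It takes O(1 + |B| + min{b,μ}) time.

**Heaps.** We use the following result of [15]. Fibonacci heaps support creation, insertion and melding in O(1) amortized time, and extraction of the first h out of H elements, unsorted, in O(h·log(2 + H/h)) amortized time. These operations are deterministic and comparison-based.

**Parameters.** The algorithm has phases K = 2, 4, 8, …, and phase K lasts until V ≥ K. For recursion depth i in this phase put

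$$q_i=K/2^i,\qquad \rho_i=\lceil 2\log(i+2)\rceil,\qquad h_i=\max\{1,\ q_i/8^{\rho_i}\}.$$

A call at depth i handles up to hᵢ darts at a time. For i ≥ 1 it is interrupted once it has added volume qᵢ. The last depth D is the least i with hᵢ = 1, so D < log K.

At a depth i < D, a *random budget* is

$$b=q_i\,4^{\,j-\rho_i},\qquad j\in\{0,\dots,\rho_i\},\qquad \Pr[j\ge r]=2^{-r}\quad(0\le r\le\rho_i).\tag{3}$$

Every such budget satisfies

$$h_i\rho_i\le h_i2^{\rho_i}\le b\le q_i.\tag{4}$$

**Checkpoints.** The depths i = 4, 8, 16, … that are smaller than D are *checkpoints*. At the start of a phase we make two independent choices for each of them.

First, we draw 2^{i/2} of the 2m darts of G, uniformly and independently, and sort them. These *fences* divide the order into intervals called *cells*. Each fence belongs to the cell that it ends, and all cells are initially unflagged.

Second, we draw a *reserve budget* τᵢ uniformly from the i/4 numbers K/2, K/4, …, K/2^{i/4}.

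The algorithm is as follows.

```
θ := o;  W := R(o);
If t ∈ W then report that there is no solution; STOP; endif;
Q := a heap of all pending darts;
For K := 2, 4, 8, ... do
   Choose the fences and reserve budgets of phase K;
   SWEEP(0, Q, ω, K);
endfor;

SWEEP(i, Q, z, T):
While V < T and θ ≺ z do
   Extract the first min{h_i, |Q|} darts of Q;
   e := the earliest of z, the h_i-th extracted dart (if any),
        and the first fence of depth i after θ (if any);
   B := the extracted darts ≼ e;  return the others to Q;
   If i = D then
      If TRY(e, ∞) fails then
         Output p(e), and c*(a) := f(a) for the arcs a leaving W;
         STOP;
      endif;
   else
      Draw a new random budget b by (3);
      If TRY(e, b) fails then
         If i is a checkpoint and the cell of e is unflagged then
            If TRY(e, τ_i) fails then flag this cell; endif;
         endif;
         If θ ≺ e then
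            Q' := a heap of the darts of B;
            SWEEP(i+1, Q', e, V + q_{i+1});
            Meld Q' into Q;
         endif;
      endif;
   endif;
endwhile;
```

One iteration of the **while** loop, including its recursive call, is a *round* of depth i.

**Theorem 3.1** (correctness of the algorithm). *For all random choices, the algorithm stops and either solves (1) or correctly reports infeasibility.*

*Proof.* The initial test is justified by Theorem 2.1. Assume that it is passed. Whenever the loop condition of SWEEP(i,Q,z,T) is evaluated, the following holds:

> W = R(θ), t ∉ W and θ ≼ z. The heaps of the active calls partition the pending darts, and all pending darts ≼ z lie in Q.

This is true initially. Since e ≼ z and e is not later than the hᵢ-th dart of Q, it implies that B is exactly the set of pending darts ≼ e. A successful trial therefore preserves the statement, and a recursive call starts with the statement true for Q′ and e. When that call returns, the darts of B that are still pending and all new pending darts lie in Q′. Melding restores the statement for Q and z.

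In each round θ ≺ e, and each recursive call performs at least one round. By induction from depth D upwards, every round either advances θ or stops the algorithm. As W ⊆ W\*, a phase with K > κ cannot reach V ≥ K, and θ cannot reach ω. So the algorithm stops in a phase with K ≤ 2κ.

At depth D no pending dart precedes e. Thus W is the set reachable along darts ≺ e. If TRY(e,∞) fails, then t ∈ R(e), so e = e\* and W = W\*. Theorem 2.1 completes the proof. □

The next three lemmas concern one phase K. Expectations are conditional on the state at its start.

**Lemma 3.2** (size of the heaps). *Every round starts with V < 2K. Apart from its trials and its recursive call, a round of depth i takes O(hᵢρᵢ) amortized time.*

*Proof.* The limit T is K at depth 0. It grows by less than q_{i+1} in passing to depth i+1. Hence it is always below 2K.

At depth 0 a round starts with |Q| ≤ V < q₀. A call at depth i ≥ 1 receives at most h_{i−1} ≤ 2qᵢ darts. Before any of its rounds it has added volume less than qᵢ, and therefore fewer than qᵢ pending darts. So

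$$|Q|\le 3q_i\le 3\cdot 8^{\rho_i}h_i,$$

and the extraction costs O(hᵢρᵢ). Forming B and Q′ and drawing b cost no more. The next fence is found by a pointer that only moves forward, and its moves are charged to the construction of the fences. □

**Lemma 3.3** (failed random budgets). *The random budgets of the failed trials have expected sum at most 11K.*

*Proof.* Call a round of depth i < D *light* if its load satisfies μ ≤ qᵢ, and *heavy* otherwise. Its type and load are determined before b is drawn. Put b₀ = qᵢ/4^{ρᵢ}.

In a light round, let r ≥ 0 be least with b₀4^r ≥ μ. Then r ≤ ρᵢ. If r = 0, the trial cannot fail. Otherwise, given the past, the expected budget lost by failure is

$$\sum_{j<r}2^{-j-1}b_04^j<b_02^{r-1},$$

whereas the expected volume added by this trial is

$$2^{-r}\mu>b_02^{r-2}.$$

So the expected loss is at most twice the expected gain. Trials with random budgets start with V < 2K and add at most K each. Together they therefore add at most 3K. Summing the conditional expectations, the light rounds lose at most 6K in expectation.

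Now consider a heavy round that does not stop the algorithm. Either θ reaches e, and the round adds its whole load, or its recursive call is interrupted after adding at least q_{i+1}. In both cases V grows by at least qᵢ/2. Rounds of equal depth do not overlap, and all start with V < 2K. Hence there are at most 4K/qᵢ + 1 ≤ 5K/qᵢ heavy rounds of depth i. Each has expected budget

$$b_0\Bigl(\sum_{j<\rho_i}2^{j-1}+2^{\rho_i}\Bigr)\le\frac32\,q_i2^{-\rho_i}\le\frac{3q_i}{2(i+2)^2}.$$

Their expected total is at most (15K/2)·Σ_{i≥0}(i+2)^{−2} < 5K. □

**Lemma 3.4** (effect of a checkpoint). *Let i be a checkpoint.*

*(a) The reserve budgets of the failed trials at depth i have expected sum at most 24K/i.*

*(b) The expected number of darts opened at depths greater than i is O(m·2^{−i/8}).*

*Proof.* Define Φ(e) = min{3K, vol(R(e))} if t ∉ R(e), and Φ(e) = 3K otherwise. This function is nondecreasing along the order. Give the cell between consecutive fences φ and φ′ the weight Φ(φ′) − Φ(φ). Use the value 0 at the start of the first cell and 3K at the end of the last. The weights sum to 3K and do not depend on τᵢ.

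In a round of depth i no fence lies strictly between θ and e. Thus the interval (θ,e] lies in one cell. Suppose that TRY(e,τᵢ) fails. Since Φ(θ) = V < 2K and τᵢ ≤ K/2, we have Φ(e) − Φ(θ) ≥ τᵢ. Therefore every flagged cell has weight at least τᵢ.

(a) Each cell causes at most one such failure. For a cell of weight w, the possible values of τᵢ not exceeding w sum to at most 2w, and each has probability 4/i. The expected loss in this cell is at most 8w/i. Summing over the cells gives 24K/i.

(b) Let ν = 2^{i/2}. At most 3K/τᵢ ≤ 3ν^{1/2} cells are flagged. A round of depth i makes a recursive call only if its cell is flagged, and that call opens only darts in (θ,e]. So all darts opened at greater depths lie in flagged cells.

It remains to bound the size of the largest cell. Divide the 2m darts into consecutive groups of g = ⌈2m/ν^{3/4}⌉, with possibly one incomplete group at the end. There are at most ν^{3/4} complete groups. Each contains no fence with probability at most exp(−ν^{1/4}). If they all contain fences, every cell has at most 2g darts, including possibly ω. The largest cell therefore has expected size at most

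$$2g+(2m+1)\,\nu^{3/4}\exp(-\nu^{1/4})=O(m/\nu^{3/4}).$$

Here we used ν ≤ K = O(m). Multiplying by 3ν^{1/2} gives O(m/ν^{1/4}), as required. □

**Theorem 3.5** (complexity of the algorithm). *In the model of Section 2, the algorithm solves IMF∞ in expected time O(k·λ(k)). In particular, its expected time is both O(k·log log(4+k)) and O(m). For a feasible problem the sharper bound O(k + κ·λ(κ)) holds.*

*Proof.* The initial search, the final trial with infinite budget and the output take O(k) time. This also settles the infeasible case. The loads of all successful trials sum to at most κ. We show that the remaining work of phase K has expectation O(K·λ(K)).

Drawing and sorting the fences takes O(√K·log K) = O(K) time. By Lemmas 3.3 and 3.4(a), the finite budgets of failed trials have expected sum at most

$$11K+24K\left(\tfrac14+\tfrac18+\cdots\right)=23K.$$

What remains is O(hᵢρᵢ) for each round of depth i. This covers the work in Lemma 3.2 and the terms 1 + |B| of the trials. The round of depth D that stops the algorithm contributes O(ρ_D) = O(K). Every other round is of one of four kinds.

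*Kind 1: the first trial fails.* By (4), the cost is bounded by a constant times its failed random budget. The expected total is O(K).

*Kind 2: the first trial succeeds and e = z.* This is the last round of its call, and i ≥ 1 because a trial at ω cannot succeed. Since hᵢρᵢ ≤ 2h_{i−1}ρ_{i−1}, we charge it to the calling round, which is of kind 1.

*Kind 3: the first trial succeeds and e is a fence of depth i.* This happens at most 2^{i/2} times at depth i. By (4), the total cost is O(Σᵢ 2^{i/2}qᵢ) = O(K).

*Kind 4: the first trial succeeds and e is the hᵢ-th extracted dart.* The round opens hᵢ darts, at a cost of O(log(i+2)) each.

At most 2K darts are opened in the phase, because each of them is pending at a moment when V < 2K. Since D < log K, the rounds of kind 4 cost

$$O(K\cdot\log\log(4+K)).\tag{5}$$

For a second estimate, note that log(i+2) is at most 3 plus the number of checkpoints smaller than i. By Lemma 3.4(b), the expected cost of kind 4 is

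$$O\Bigl(K+\sum_{i=4,8,16,\dots}\min\{K,\ m2^{-i/8}\}\Bigr)=O(K\cdot\log\log(4+m/K)).\tag{6}$$

Indeed, only O(log log(4+m/K)) terms have i ≤ 8·log(4+m/K). The later terms start below K and decrease at least geometrically. Estimates (5) and (6) give O(K·λ(K)).

Finally, let K₀ be the largest power of two not exceeding 2κ. Every executed phase has K = K₀/2^j for some j ≥ 0. Then min{K, m/K} ≤ 2^{j+1}·min{κ, m/κ}, so λ(K) ≤ λ(κ) + log(j+2). Summing over j gives O(κ·λ(κ)). The same summation over all K ≤ 2k gives O(k·λ(k)). This is O(m), because k ≤ 3m + 1 implies k·log log(4+m/k) = O(m). □

Time proportional to k cannot be avoided in general. If the network is a single s–t path with f = 0 and δ = c, the optimal value is the least capacity, and every capacity must be read.

## 4. Numerical example

Let f = 0 and δ = c, so the forward prices are the capacities. The source has 63 arcs aⱼ = (s,uⱼ), of capacities 200 − 2j.

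- The nodes u₁, u₃ and u₅ have no other arcs.
- The node u₂ has one more arc, a′ = (u₂,t), of capacity 189.
- The node u₄ starts a dead-end path of three arcs of capacity 200.
- An arbitrarily large network is attached to u₆, …, u₆₃ and t.

Initially W = {s} and V = 64, so the first phase containing a round is K = 128. In it h₀ = 2 and D = 1. The random budgets are 8, 32 and 128, with probabilities 1/2, 1/4 and 1/4. One possible run has the following rounds of depth 0.

1. B = {a₁⁺, a₂⁺} has load 5, so the trial succeeds. Now V = 69, and the forward dart of a′ is pending.
2. B = {a₃⁺, a₄⁺} has load 13. The budget 8 is drawn and the trial fails. The recursive call opens the two darts separately, giving V = 82.
3. B consists of the forward darts of a₅ and a′. Its load is infinite, so the trial fails. The recursive call opens a₅⁺ and then reaches t through a′.

The optimal value is 189. The capacities of a′, a₆, …, a₆₃ become 0. The attached network is never read.

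## 5. The case of modifiable lower bounds and related problems

Suppose now that l ≤ f ≤ c and that l(a) may be raised by at most η(a) ≥ 0. The objective is the largest change of any lower or upper bound. This is the problem IMF∞2 of [3]. In (2), replace the backward price by

$$p(a^-)=\begin{cases}f(a)-l(a),& f(a)-l(a)\le\eta(a)\\ \infty,&\text{otherwise.}\end{cases}$$

Positive weights can be included. For the weighted l∞ norm, multiply each finite price by its weight. For the bottleneck-type Hamming distance, replace each finite positive price by its weight. In each case define k from the resulting prices.

**Theorem 5.1** (modifiable lower and upper bounds). *Each of these problems can be solved in O(k·λ(k)) expected time in the model of Section 2. The same holds for the corresponding inverse minimum flow problems, with s and t exchanged in the definition of k.*

*Proof.* A residual dart disappears exactly when the corresponding bound is moved to f(a). Its price is the cost of this move, or ∞ if the move is forbidden. Thus the proof of Theorem 2.1 applies. An optimal solution sets c\*(a) = f(a) on the arcs leaving W\* and l\*(a) = f(a) on the arcs entering W\*. Section 3 finds e\* and W\* using only the order of the darts, so it applies unchanged.

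As in [3], negative flow values are allowed in the minimum flow problem. A flow is then minimum exactly when there is no residual path from t to s, so it suffices to exchange the terminals. □

**Corollary 5.2** (maximum capacity paths). *Consider a directed graph with positive capacities, in the model of Section 2.*

*(a) A maximum capacity s–t path, if t is reachable, can be found in O(k·λ(k)) expected time. Here k is the volume of the nodes reachable from s along arcs of at least the optimal capacity.*

*(b) If the degrees are bounded and 2 ≤ j ≤ n, the j-th largest of the maximum path capacities from s to the nodes can be found in O(j·log log(4+j)) expected time. The source has value ∞ and unreachable nodes have value 0.*

*Proof.* Take f = 0 and δ = c. For (a), one more search along the darts ≼ e\* finds the path in O(k) time.

For (b), add an isolated sink t. Treat t as reached also when W and the newly found nodes together contain j nodes. The proofs in Section 3 use only that this event is monotone in the threshold, holds at ω, and can be detected in constant time per new node. Every set searched now has volume O(j). The price of the first dart at which the event occurs is the required value. □

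## 6. Conclusion

IMF∞ can be solved exactly by a randomized comparison-based algorithm in expected time O(k·log log(4 + min{k, m/k})), where k measures the part of the residual network reached at the optimal threshold. The expected time is linear on every network and sublinear whenever that part is a vanishing fraction of the network. Modifiable lower bounds, weights and minimum flows are handled within the same bound.

No deterministic bound of this kind is claimed. The graph searches already take O(k) expected time, and the factor λ(k) comes only from heap extractions. We leave open whether it can be removed.
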